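# The Cost of a Large Hölder Radius in Inference for the Weighted Average Treatment Effect Functional

Claude

*Autonomous unpublished manuscript*

**KEY WORDS** Higher order influence functions, Expected conditional covariance, Honest confidence intervals, Hölder radius, Low noise, Minimax rates.

**Abstract**

We determine how the minimax risk and the minimax length of honest confidence intervals for $E\,\mathrm{cov}(Y,A|X)$ depend jointly on the sample size $n$, the noise level, and the Hölder radii of the outcome regression and the propensity score. The density of $X\in[0,1]^d$ is bounded above and below, and is either known or Hölder of order at least $d/2$. Our bounds match up to constants if $d\ge3$ or if the outcome regression has smoothness below $d/2$. Otherwise they match up to an arbitrarily small power of $n$. They reveal a regime in which the risk is linear in the radius of the outcome regression. For propensity smoothness below $d/2$, the exponent in this regime is not a function of the ratios of smoothness to dimension. In that case the usual second order estimator, built on piecewise polynomials, misses the exponent even when the density is known and uniform.

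## 1. Introduction

Li, Tchetgen, van der Vaart and Robins (2005) studied by simulation confidence intervals centered at higher order U-statistics. In seven experiments they held the noise fixed and multiplied the outcome regression by factors of up to 100. Their purpose was to probe the "constant" problem, which arises because asymptotic theory treats Hölder radii as constants. The higher order intervals largely kept their coverage, and the authors attributed this to standard errors that eventually grow in proportion to the radius. Their experiments were one-dimensional, with smoothness chosen to match the ratios $\beta/d$ of the high dimensional problems of interest.

We ask whether this linear growth is forced by the problem, what its best possible slope is, and whether that slope can be read off a one-dimensional experiment. We answer by computing the minimax rate with the radii and the noise level free to vary with $n$.

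For fixed radii and noise, the rate with a sufficiently smooth density is due to Robins et al. (2008, 2009). Other estimators for that setting are studied by Newey and Robins (2018), McGrath and Mukherjee (2022) and McClean et al. (2024). Rates that track a vanishing noise level are known for integration (Bakhvalov 1959; Blanchet et al. 2023) and for regression (DeVore et al. 2025). We know of none for the present functional below the root-$n$ threshold.

Our estimator differences close pairs, as Robins et al. (2008) and Shen et al. (2020) do for a constant variance. Aronow and Lopatto (2026) and Dobriban et al. (2026) correct such differences by a local polynomial. Aronow and Lopatto show that a rough unknown density then produces an exponent that is not a function of $\beta/d$. The interpolation boxes and the products of linear factors used below also appear in their paper. In their problem the interpolation error is a bias. In ours it is a source of variance, and it cannot be removed even when the density is known.

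Section 2 describes the estimator and Section 3 gives the results. Section 4 discusses their scope, and the proofs are in the Appendix.

### 1.1 The Weighted Average Treatment Effect (WATE) Functional

We observe $2n$ i.i.d. copies of $O=(Y,A,X)$, where $n\ge3$, $A\in\{0,1\}$, and $X\in[0,1]^d$ has density $g$. With $b(X)=E[Y|X]$ and $\omega(X)=E[A|X]$, the functional is
$$\psi=E[(Y-b(X))(A-\omega(X))].$$
If $Y=W-\rho A$ for an outcome $W$, the WATE is the value of $\rho$ at which $\psi$ vanishes.

A function belongs to $H(\beta,R)$ if its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $R$, and those of that order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$. Given $\beta_b,\beta_\omega,\sigma,R_b>0$ and $R_\omega\ge0$, the model $\mathcal M$ consists of the laws satisfying the following conditions.

- (a.1) $\mathrm{var}(Y|X)\le\sigma^2$.
- (a.2) $b\in H(\beta_b,R_b)$ and $\omega-\frac12\in H(\beta_\omega,R_\omega)$.
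- (a.3) $0<\delta\le g\le M$.
- (a.4) Either $g$ is one known density, which need not be smooth, or $g$ is unknown and lies in $H(\beta_g,C_g)$ with $\beta_g\ge d/2$.

We assume that $\mathcal M$ is nonempty and fix $\alpha\in(0,\frac12)$. Constants $c$, and those implied by $\lesssim$ and $\asymp$, may depend on $d,\beta_b,\beta_\omega,\delta,M,\beta_g,C_g,\alpha$. They never depend on $n,\sigma,R_b,R_\omega$. We write
$$s_b=\beta_b/d,\qquad s_\omega=\beta_\omega/d,\qquad s=s_b+s_\omega,\qquad \gamma=\min(\beta_b,1).$$

## 2. Design of the Estimator

Split the data into an analysis sample and a training sample, each of size $n$. Split the training sample into three parts of size at least $\lfloor n/3\rfloor$. Fix an integer $q\ge\max(\beta_b,\beta_\omega,d/2)$. The *coarse grid* is the finest dyadic grid with at most $n$ cubes.

**The pilot.** If $\beta_b\le1$, put $\hat b=0$. Otherwise fix small disjoint boxes in the unit cube, centered at a unisolvent set for polynomials of degree $q$. Take them so small that interpolation at one point from each box has uniformly bounded Lagrange polynomials.

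Call a dyadic cube *usable* if each of its rescaled boxes contains a covariate from the first training part. On a coarse cube $Q$, let $\hat b$ be the polynomial that interpolates the responses at the first such point in each box of the smallest usable dyadic cube containing $Q$. Put $\hat b=0$ on $Q$ if there is no such cube. Set $\hat\epsilon_i=Y_i-\hat b(X_i)$.

**The kernel.** Given a real $k\ge n$, the *fine grid* is the dyadic grid with $m\in[k,2^dk)$ cubes. Let $V_m$ be the space of piecewise polynomials of degree $q$ on it. On a fine cube $Q$, let $\Phi_Q$ be a polynomial basis orthonormal for the measure $m\,dx$, and put $\Omega_Q(v)=m\int_Q\Phi_Q\Phi_Q^Tv$. Define
$$K(x,y)=m\,\Phi_Q(x)^T\Gamma_Q\Phi_Q(y)\qquad(x,y\in Q),$$
and $K=0$ for points in different cubes. If $g$ is known, take $\Gamma_Q=\Omega_Q(g)^{-1}$. Then $K$ is the kernel of the $L_2(g)$ projection $\Pi$ onto $V_m$.

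If $g$ is unknown, form two projection density estimators, both piecewise polynomial of degree $q$. The first, $\hat g$, uses the second training part and the finest dyadic grid with at most $\sqrt n$ cubes, and is truncated to $[\delta,M]$. The second, $\tilde g$, uses the third training part and the coarse grid. Take
$$\Gamma_Q=2\Omega_Q(\hat g)^{-1}-\Omega_Q(\hat g)^{-1}\Omega_Q(\tilde g)\Omega_Q(\hat g)^{-1}.$$
This is a smoothed form of the third order correction of Li et al.

**The estimator.** Let $\mathbb V_n$ denote the average over ordered pairs $i\ne j$ in the analysis sample. We use
$$\tilde\psi_m=\mathbb V_n\left[\tfrac12(\hat\epsilon_i-\hat\epsilon_j)K(X_i,X_j)(A_i-A_j)\right].\tag{1}$$
For comparison, with $\hat\Delta_i=A_i-\hat\omega(X_i)$, the usual second order estimator is
$$\hat\psi_{2,m}=\mathbb V_n[\hat\epsilon_i\hat\Delta_i]-\mathbb V_n[\hat\epsilon_iK(X_i,X_j)\hat\Delta_j].$$
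When $\hat\omega=0$, the two differ by $\mathbb V_n[\hat\epsilon_iA_i\{K(X_i,X_j)-1\}]$. For known $g$ this term has mean zero, and it acts as a control variate. Because of it, the variance of (1) involves the increments of $b-\hat b$ over fine cubes and not the size of $b-\hat b$.

## 3. Results

Let $\mathcal R_n$ be the minimax root mean squared error for $\psi$ over $\mathcal M$. Let $\mathcal L_n$ be the minimax expected length among intervals whose coverage is at least $1-\alpha$ at every law in $\mathcal M$. Define
$$B(k)=R_bk^{-s_b}\min(1,R_\omega k^{-s_\omega}),\qquad \tau(k)=\sigma+R_bn^{-s_b}(n/k)^{\gamma/d},$$
$$r_n=\min\left\{\sigma,\ \inf_{k\ge n}\left[B(k)+\tau(k)\frac{\sqrt k}{n}\right]\right\}.$$
Here $B(k)$ is the truncation bias, and $\tau(k)$ is the effective noise in the difference of two responses from one fine cube.

**Theorem 1.** *Assume (a.1)–(a.4).*

*(i) $\mathcal L_n\lesssim\mathcal R_n\lesssim r_n$. The bound is attained by (1) at a minimizing $k$, or by the estimator $0$.*

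*(ii) If $d>2\gamma$, that is, if $d\ge3$ or $\beta_b<d/2$, then $\mathcal L_n\asymp\mathcal R_n\asymp r_n$.*

*(iii) If $d\le2\gamma$, then $\mathcal L_n\ge c_\eta n^{-\eta}r_n$ for every $\eta>0$.*

The rate is easiest to read when only the outcome radius and the noise vary.

**Corollary 2.** *If in addition $R_\omega=1$ and $d>2\gamma$, then*
$$\mathcal L_n\asymp\mathcal R_n\asymp\min\left\{\sigma,\ \frac{\sigma}{\sqrt n}+\sigma\Big(\frac{R_b}{\sigma}\Big)^{\frac1{1+2s}}n^{-\frac{2s}{1+2s}}+R_bn^{-\kappa}\right\},$$
*where*
$$\kappa=\begin{cases}2s\,\dfrac{d+(\beta_b-1)_+}{d+2\beta_\omega+2(\beta_b-1)_+},&\beta_\omega\le d/2,\\[2mm] s_b+\frac12,&\beta_\omega>d/2.\end{cases}$$

The first two summands are the familiar rate of Robins et al. with its constants restored. The third is the cost of a large radius. Since $\frac12<\kappa<2s$ whenever $s\ge\frac12$, and $\frac{2s}{1+2s}<\kappa<2s$ otherwise, it dominates over a polynomially wide range of $R_b/\sigma$ ending at $n^\kappa$. In that range the worst case length of every honest interval is at least a constant times $R_bn^{-\kappa}$. Honest intervals of length $o(\sigma)$ exist if and only if $R_b/\sigma=o(n^\kappa)$.

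Linear growth is therefore unavoidable. The slope of the usual estimator, however, can be improved.

**Proposition 3.** *Let $g\equiv1$ be known and $R_\omega=1$. For every dyadic grid size $m$ and all training sample estimators $\hat b,\hat\omega\in V_m$,*
$$\sup_{\mathcal M}\{E(\hat\psi_{2,m}-\psi)^2\}^{1/2}\gtrsim R_bn^{-\kappa_2},\qquad \kappa_2=2s\,\frac{d+\beta_b}{d+2\beta_\omega+2\beta_b}.$$

Suppose $\beta_\omega<d/2$. Then $y\mapsto(d+y)/(d+2\beta_\omega+2y)$ is strictly decreasing, which has two consequences.

First, $\kappa_2<\kappa$. In the linear regime of Corollary 2, $\hat\psi_{2,m}$ loses a power of $n$ however $m$ and the pilots in $V_m$ are chosen.

Second, if also $\beta_b<d/2$, the one-dimensional problem with the same ratios $s_b,s_\omega$ has exponent $2s/(1+2s_\omega)$. This equals $\kappa$ if $\beta_b\le1$ and is strictly larger if $\beta_b>1$. So in the linear regime a one-dimensional surrogate is strictly easier than a problem with $\beta_b>1$. Table 1 gives an example.

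**Table 1: Exponents of the slope when $\beta_b=\beta_\omega=d/4$**

| $d$ | 1 | 4 | 8 | 20 | 40 |
|---|---|---|---|---|---|
| $\kappa$ (minimax) | 2/3 | 2/3 | 9/14 | 12/19 | 49/78 |
| $\kappa_2$ (limit for $\hat\psi_{2,m}$) | 5/8 | 5/8 | 5/8 | 5/8 | 5/8 |

The reason is geometric. Differencing a close pair removes the local level of $b$ for free. The local gradient must be learned from neighbors at distance $n^{-1/d}$, and its error acts as noise. Theorem 1(ii) shows that when $d\ge3$ no use of larger clusters improves the order of this noise.

## 4. Discussion/Conclusion

Theorem 1 shows that the linear growth of standard errors reported by Li et al. has a counterpart that no honest procedure escapes. Their radius experiments have $d=1$ and $\beta_b=\beta_\omega=\frac12$, which falls under part (iii). There, for $R_\omega=1$, we have $r_n\asymp\min(\sigma,\sigma n^{-1/2}+R_b/n)$.

Our lower bounds hold for each fixed $g$ satisfying (a.3), so they also apply to rough unknown densities such as theirs. Our upper bound does not cover such densities. Our procedures use the values of $\sigma,R_b,R_\omega$, and we determine orders of magnitude, not exact constants. The factor $n^\eta$ in part (iii) remains to be removed.

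## 5. Appendix

### 5.1 The upper bound

**Proposition 4.** *Under (a.1)–(a.4), for every $k\ge n$,*
$$\{E(\tilde\psi_m-\psi)^2\}^{1/2}\lesssim B(k)+\tau(k)\sqrt k/n.$$

**Proof.** Write $f=b-\hat b$ and $\tau=\tau(k)$. Let $\ell\asymp n^{-1/d}$ and $h\asymp k^{-1/d}$ be the sides of the coarse and fine cubes.

*Step 1: increments.* We claim that for $x,y$ in one fine cube,
$$E[(\hat\epsilon_1-\hat\epsilon_2)^2|X_1=x,X_2=y]\le2\sigma^2+E(f(x)-f(y))^2\lesssim\tau^2,\tag{2}$$
where the expectations include the training sample. For $\beta_b\le1$ this follows from $|b(x)-b(y)|\lesssim R_bh^{\beta_b}$.

Let $\beta_b>1$. Let $Q_0$ be the coarse cube containing $x$ and $y$, and let $Q_i$ be its dyadic ancestor of side $2^i\ell$. By (a.3), $Q_i$ fails to be usable with probability $\lesssim\exp(-c2^{id})$. If $Q_i$ is the cube used, Taylor's theorem and the bound on the Lagrange polynomials give
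$$E\big[\sup\nolimits_{Q_0}f^2\,\big|\,\text{training covariates}\big]\lesssim\sigma^2+R_b^2(2^i\ell)^{2\beta_b}.$$
If no ancestor is usable, then $|f|\le R_b$, which is the same bound with $Q_i=[0,1]^d$. For $i\ge1$, using $Q_i$ requires $Q_{i-1}$ to be unusable. Summing over $i$ gives $E\sup_{Q_0}f^2\lesssim\sigma^2+R_b^2\ell^{2\beta_b}$.

Let $T$ be the Taylor polynomial of $b$ at the center of $Q_0$. On $Q_0$ we have $|\nabla(b-T)|\lesssim R_b\ell^{\beta_b-1}$. Equivalence of norms on polynomials gives $|\nabla(\hat b-T)|\lesssim\ell^{-1}(\sup_{Q_0}|f|+R_b\ell^{\beta_b})$. Hence
$$E(f(x)-f(y))^2\lesssim(h/\ell)^2(\sigma+R_b\ell^{\beta_b})^2\lesssim\tau^2.$$

*Step 2: variance given the training sample.* On a fine cube $Q$ we have $|K|\lesssim mL_Q$, where $L_Q=1$ if $g$ is known and $L_Q=1+\sup_Q|\tilde g|$ otherwise. The variable $L_Q$ is independent of $\hat b$, and $EL_Q^2\lesssim1$ by (3) below.

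Let $\mathcal K$ be the symmetric kernel in (1). Each fine cube has probability $\lesssim1/m$, so (2) and Cauchy–Schwarz give
$$E\mathcal K^2\lesssim m\tau^2,\qquad E\{E[\mathcal K|O_1,\text{training}]^2\}\lesssim\tau^2.$$
By Hoeffding's variance formula, the expected conditional variance is $\lesssim\tau^2/n+m\tau^2/n^2\lesssim k\tau^2/n^2$.

*Step 3: the mean for known $g$.* Since $\Pi1=1$ and $\hat b\in V_m$, the mean given the training sample is
$$E[\hat\epsilon A\,|\,\hat b]-\langle f,\Pi\omega\rangle_g=\psi+\langle(I-\Pi)b,(I-\Pi)\omega\rangle_g.$$
By Taylor approximation, and because $0\le\omega\le1$, the last term is $\lesssim B(k)$ in absolute value.

*Step 4: the mean for unknown $g$.* Consider a projection estimator on $m'\le n$ cubes. Its bias is uniformly $\lesssim m'^{-1/2}$, because $\beta_g\ge d/2$. On any one cube, its stochastic error has fourth moment $\lesssim(m'/n)^2$ in supremum norm. So for every fine cube $Q$,
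$$E\sup_Q|\hat g-g|^4\lesssim n^{-1},\qquad\sup|E\tilde g-g|\lesssim n^{-1/2},\qquad E\sup_Q\tilde g^2\lesssim1.\tag{3}$$

The conditional mean of (1) is $m^{-1}\sum_Q\mathrm{tr}(\Gamma_QD_Q)$, where
$$D_Q=m^2E\big[\tfrac12(\hat\epsilon_1-\hat\epsilon_2)(A_1-A_2)\Phi_Q(X_2)\Phi_Q(X_1)^T1\{X_1,X_2\in Q\}\,\big|\,\hat b\big].$$
By (2), $E\|D_Q\|^2\lesssim\tau^2$. Write $\Omega=\Omega_Q(g)$ and $\hat\Omega=\Omega_Q(\hat g)$, whose eigenvalues lie in $[\delta,M]$. Then
$$\Gamma_Q-\Omega^{-1}=-(\hat\Omega^{-1}-\Omega^{-1})\Omega(\hat\Omega^{-1}-\Omega^{-1})-\hat\Omega^{-1}\Omega_Q(E\tilde g-g)\hat\Omega^{-1}-\hat\Omega^{-1}\Omega_Q(\tilde g-E\tilde g)\hat\Omega^{-1}.$$
By (3), independence and Minkowski's inequality, the first two terms change the mean of Step 3 by $O(\tau/\sqrt n)$ in $L_2$.

The third changes it by $-\int(\tilde g-E\tilde g)\Psi$, where $\Psi=\Phi_Q^T\hat\Omega^{-1}D_Q\hat\Omega^{-1}\Phi_Q$ on $Q$. Given $\hat b$ and $\hat g$, this is a centered sample mean of the Lebesgue projection of $-\Psi$ onto the piecewise polynomials of the coarse grid. Its second moment is therefore $\lesssim E\int\Psi^2/n\lesssim\tau^2/n$. Since $k\ge n$, the proposition follows. ∎

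### 5.2 The lower bound

Fix $g$ satisfying (a.3), and put $\sigma_0=\sigma/2$. Partition $[0,1]^d$ into cubic *blocks* of side $\ell$, where $1/\ell$ is an integer and $n\ell^d\le1$. Let $z\in[0,1]^d$ be the rescaled coordinate in a block. The *core* of the block is the set where $z\in[\frac14,\frac34]^d$. Cut each core into *cells* of side $h=u\ell$, where $1/(2u)$ is an integer.

Fix a smooth $\varphi\not\equiv0$ with $0\le\varphi\le1$ and support in the open unit cube, and let $\varphi_Q$ be its rescaling to a cell $Q$. We use a standard scaling fact. Take functions in $H(\beta,1)$ supported in the open unit cube, rescale them to disjoint cubes of side $l\le1$, and multiply them by $l^\beta$. Their sum then lies in $H(\beta,c)$.

We first build a random component of $b$ that behaves like additional noise. The integration by parts is the one behind the van Trees inequality (Gill and Levit 1995).

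**Lemma 5.** *Let $\lambda=1$, or let $\beta_b<\lambda<1$. There is a random $\xi\in H(\beta_b,R_b/2)$, independent across blocks, with the following property. Let $x_1,\dots,x_N$ be distinct points of one block, with rescaled coordinates $z_j$ and with $x_i$ in the core. Put $W_j=\xi(x_j)+\sigma_0Z_j$, where the $Z_j$ are independent standard normals. Then every bounded smooth $G$ with bounded gradient satisfies*
$$|E\,\partial_iG(W)|\le J_i^{1/2}\{EG(W)^2\}^{1/2},$$
$$J_i=\min\Big\{\sigma_0^{-2},\ c_\lambda(R_b\ell^{\beta_b})^{-2}\prod_{j\ne i}\big(4\sqrt d/|z_i-z_j|\big)^{2\lambda}\Big\}.$$

**Proof.** Gaussian integration by parts in $Z_i$ gives the bound with $\sigma_0^{-2}$.

For the other bound, put $\xi=c'R_b\ell^{\beta_b}\sum_\nu\zeta_\nu\xi_\nu(z)$ on each block, with $c'$ small. The $\zeta_\nu$ are independent, with density $\cos^2(\pi y/2)$ on $[-1,1]$. This density vanishes at $\pm1$, and its score has mean zero and variance $\pi^2$.

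Suppose that a finite combination $\sum v_\nu\xi_\nu$ equals $1$ at $z_i$ and $0$ at the other $z_j$. Then
$$\partial_iG(W)=(c'R_b\ell^{\beta_b})^{-1}\sum v_\nu\,\partial G(W)/\partial\zeta_\nu.$$
Integration by parts and Cauchy–Schwarz give the inequality with $\pi^2(c'R_b\ell^{\beta_b})^{-2}\sum v_\nu^2$ in place of $J_i$. It remains to choose the $\xi_\nu$.

For $\lambda=1$, take $\xi_\nu=\chi(z)2^{-|\nu|}z^\nu$ for all multi-indices $\nu$. Here $\chi$ is smooth, equals $1$ on the core, and is supported in the open unit cube. The Hölder norms of these functions are summable, so $\xi\in H(\beta_b,R_b/2)$. Use the combination
$$\chi(z)\prod_{j\ne i}\frac{\langle z-z_j,z_i-z_j\rangle}{|z_i-z_j|^2}.$$
The absolute coefficients of the $j$th factor sum to at most $2\sqrt d/|z_i-z_j|$. Hence $\sum|v_\nu|\le\prod_{j\ne i}4\sqrt d/|z_i-z_j|$.

For $\beta_b<\lambda<1$, let $\chi$ be smooth, equal to $1$ on $[0,1]^d$, and zero outside $[-1,2]^d$. Take the functions $2^{-r\lambda}\chi(2^rz-y)$, where $r\ge3$, $y\in\mathbb Z^d$, and $2^{-r}(y+[0,1]^d)$ lies in the core. By bounded overlap, level $r$ contributes Hölder norm $\lesssim2^{-r(\lambda-\beta_b)}$, which is summable.

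Choose the least $r\ge3$ with $2\sqrt d\,2^{-r}<\min_{j\ne i}|z_i-z_j|$. A single function at this level, with coefficient $2^{r\lambda}$, is the required combination. Finally, $2^r\le8\prod_{j\ne i}4\sqrt d/|z_i-z_j|$. ∎

**Proposition 6.** *Let $\lambda$ be as in Lemma 5, let $0\le p\le2$ with $p\lambda<d$, and put $\Lambda=R_b\ell^{\beta_b}/\sigma$. With constants that may also depend on $p$ and $\lambda$,*
$$\mathcal L_n\gtrsim\sigma\min\{1,\ \Lambda^{p/2}n^{-1/2}\},\tag{I}$$
$$\mathcal L_n\gtrsim\min\Big\{\sigma,\ R_bh^{\beta_b}\min(1,R_\omega h^{\beta_\omega}),\ \frac{\sigma(\Lambda u^\lambda)^{p/2}}{nh^{d/2}}\Big\}.\tag{II}$$

**Proof.** Let $\vartheta$ be a small constant times the right side of the bound to be proved. We may assume $\vartheta>0$.

*Step 1: two priors.* Draw $\xi$ from Lemma 5, and independently draw one $\theta_Q$ for each cell, uniform on $[-1,1]$. Given these, generate each observation from independent $X\sim g$, $U$ uniform on $[-1,1]$ and $Z\sim N(0,1)$ by
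$$b=\xi+a\sum_Q\theta_Q\varphi_Q,\qquad Y=b(X)+\sigma_0(U+Z),\qquad\Pr(A=1|X,U,Z)=\tfrac12(1\pm t).$$
The two signs define two priors. Outside the cores $t=0$.

For (I), take $a=0$ and $t=\vartheta U/\sigma_0$ on the cores. For (II), put $F(y)=(1-y^2)/2$, take $a=c_0R_bh^{\beta_b}$, and for $X\in Q$ take
$$t=\frac{\vartheta}{\sigma_0}\varphi_Q(X)^2F(\theta_Q)U-\frac{\vartheta}{a}\varphi_Q(X)\theta_QF(U).\tag{4}$$
Choose $c_0\le\frac12$ small. Then choose the constant in $\vartheta$ so that $\vartheta\le\sigma_0/2$ and, in (II), $\vartheta/a\le c_0\min(1,R_\omega h^{\beta_\omega})$. This gives $|t|\le\frac12$, $\mathrm{var}(Y|X)=\sigma^2/3$ and $b\in H(\beta_b,R_b)$.

In (I) we have $\omega=\frac12$ and $\psi=\pm(\vartheta/6)\Pr(X\in\text{cores})$. In (II),
$$\omega=\frac12\mp\frac{\vartheta}{6a}\sum_Q\theta_Q\varphi_Q,\qquad\psi=\pm\frac\vartheta6\sum_QF(\theta_Q)\int\varphi_Q^2g.$$
Thus both priors are supported on $\mathcal M$.

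Put $\alpha'=(1-2\alpha)/8$. The weights $\int\varphi_Q^2g$ have sum bounded below, and $\Pr\{F(\theta_Q)<\alpha'/4\}\le\alpha'/2$. By Markov's inequality, with probability at least $1-\alpha'$ the cells with $F(\theta_Q)\ge\alpha'/4$ carry at least half the weight. So in both constructions,
$$\pm\psi\ge c\vartheta\quad\text{with prior probability at least }1-\alpha'.\tag{5}$$

*Step 2: one block.* Condition on the covariates of the $N$ observations in a block. The vector $\mathbf Y$ of their responses has the same mixture law under both signs. For $S\subset\{1,\dots,N\}$ put $t_S=\prod_{i\in S}t_i$ and $\mu_S=E[t_S|\mathbf Y]$. Given $\mathbf Y$, the vector $(2A_i-1)_i$ takes a value $e\in\{\pm1\}^N$ with probability
$$2^{-N}\sum_S(\pm1)^{|S|}\mu_S\prod_{i\in S}e_i\ \ge\ 4^{-N}.$$
Only odd $|S|$ distinguish the two signs. By Parseval's identity, the squared Hellinger distance $d_H^2=\int(\sqrt{p_+}-\sqrt{p_-})^2$ for the block satisfies
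$$d_H^2\le2^N\sum_{|S|\text{ odd}}E\mu_S^2.\tag{6}$$

*Step 3: odd moments.* Let $\mathcal P$ index the points in the core in case (I), and the points that share a cell with another point in case (II). We claim that for odd $|S|$,
$$\|\mu_S\|_2\le2^N\vartheta\sum_{j\in\mathcal P}J_j^{1/2}.\tag{7}$$
By duality, it suffices to bound $|E\,t_SG(\mathbf Y)|$ for smooth compactly supported $G$ with $EG(\mathbf Y)^2=1$. We may assume that all points of $S$ lie in the core, since otherwise $t_S=0$.

We use two facts. First, $\mathbf Y-W$ is a function of the $\theta$'s and $U$'s, which are independent of $W$. Conditioning on them and applying Lemma 5 and Cauchy–Schwarz gives
$$|E\,T\,\partial_jG(\mathbf Y)|\le J_j^{1/2}\tag{8}$$
for every $j$ in the core and every function $T$ of these variables with $|T|\le1$. Second, for $V$ uniform on $[-1,1]$, odd $r$ and smooth $w$,
$$E[V^rw(V)]=E\Big[\frac{1-V^{r+1}}{r+1}\,w'(V)\Big].\tag{9}$$

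Combining (8) with (9) for $r=1$, we get
$$|E\,(\vartheta/\sigma_0)U_i\,T\,G(\mathbf Y)|\le\vartheta J_i^{1/2}\tag{10}$$
whenever $|T|\le1$ and $T$ does not involve $U_i$. This proves (7) in case (I).

In case (II), choose a cell $Q$ containing an odd number $r$ of the points of $S$. Suppose first that $Q$ contains only one observation $i$. Then $(\theta_Q,U_i)$ enters only $t_i$ and $Y_i$. Apply (9) in $U_i$ to the first term of (4), and in $\theta_Q$ to the second. Each term contributes
$$\vartheta\varphi_Q(X_i)^2E[F(\theta_Q)F(U_i)\,t_{S\setminus\{i\}}\,\partial_iG(\mathbf Y)].$$
The two contributions cancel, so $\mu_S=0$.

Otherwise every observation in $Q$ belongs to $\mathcal P$. Expand the $r$ factors of $t_S$ from $Q$ by (4), obtaining $2^r$ terms. A term containing the first part of (4) for some $i$ is bounded by (10). The one remaining term is $(\vartheta/a)\theta_Q^rT$, where $|T|\le1$ and $T$ does not involve $\theta_Q$. Since
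$$\partial G(\mathbf Y)/\partial\theta_Q=a\sum_{j:X_j\in Q}\varphi_Q(X_j)\,\partial_jG(\mathbf Y),$$
(9) and (8) bound its contribution by $\vartheta\sum_{j\in\mathcal P}J_j^{1/2}$. This proves (7).

From (6), (7) and Cauchy–Schwarz,
$$d_H^2\le32^N\vartheta^2\sum_{j\in\mathcal P}J_j.\tag{11}$$

*Step 4: the whole sample.* Replace the sample size by a Poisson variable with mean $4n$. It is at least $2n$ with probability at least $\frac12$, so the original total variation distance is at most twice the new one. The blocks are now independent, so the squared Hellinger distance is at most the sum over blocks of the expectation of (11).

In rescaled coordinates, the covariates in a block form a Poisson process with intensity at most $4Mn\ell^d\le4M$. Bounding the minimum in $J_i$ by a weighted geometric mean gives
$$32^NJ_i\lesssim\sigma^{-2}\Lambda^{-p}\prod_{j\ne i}w(z_i,z_j),\qquad w(z,z')=32\big(4\sqrt d/|z-z'|\big)^{p\lambda}.$$
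Since $p\lambda<d$, the integral $\int w(z,z')\,dz'$ is bounded. Over the cell containing $z$ it is $\lesssim u^{d-p\lambda}$.

We use Mecke's formula (Last and Penrose 2017, Chapter 4). It replaces an expected sum over distinct points by an integral against the intensity, the other points again forming the same Poisson process. For intensity measure $\nu$ we also have $E\prod_jw(z,z_j)=\exp\int(w(z,\cdot)-1)\,d\nu\lesssim1$. Applying the formula to one point in case (I), and to a point and a partner in its cell in case (II), gives
$$E\sum_{i\in\mathcal P}\prod_{j\ne i}w(z_i,z_j)\lesssim\begin{cases}n\ell^d&\text{in (I)},\\(n\ell^d)^2u^{d-p\lambda}&\text{in (II)}.\end{cases}$$

There are $\ell^{-d}$ blocks. The total squared Hellinger distance is therefore $\lesssim(\vartheta/\sigma)^2n\Lambda^{-p}$ in (I), and $\lesssim(\vartheta/\sigma)^2n^2h^d(\Lambda u^\lambda)^{-p}$ in (II). If the constant in $\vartheta$ is small enough, the two mixtures for $2n$ observations are within total variation distance $\alpha'$.

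*Step 5: length.* By (5), an honest interval meets $[c\vartheta,\infty)$ with probability at least $1-\alpha-\alpha'$ under the plus mixture. It meets $(-\infty,-c\vartheta]$ with at least the same probability under the minus mixture. Under the plus mixture it therefore does both with probability at least $1-2\alpha-3\alpha'>0$. Hence $\mathcal L_n\gtrsim\vartheta$. ∎

### 5.3 Proofs of the results in Section 3

**Proof of Theorem 1.** An estimator with worst case root mean squared error $r$ gives an honest interval of half-length $r/\sqrt\alpha$. Also $|\psi|\le\sigma/2$. Together with Proposition 4, these facts prove (i).

For the lower bounds, take $\ell=1/\lceil n^{1/d}\rceil$ in (I). In (II), given $k\ge n$, choose the scales as follows.

- If $\beta_b\ge1$, take the same $\ell$, with $\lambda=1$ and $1/u=2\lceil(k/n)^{1/d}\rceil$.
- If $\beta_b<1$, take $\ell=1/\lceil k^{1/d}\rceil$ and $u=\frac12$.

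In both cases $h\asymp k^{-1/d}$ and $\sigma(1+\Lambda u^\lambda)\asymp\tau(k)$.

(ii) Since $d>2\gamma$, we can choose $\lambda<d/2$ in Lemma 5. Put $V(k)=\tau(k)\sqrt k/n$. Using the better of $p=0$ and $p=2$, we obtain
$$\mathcal L_n\gtrsim\min\{\sigma,V(n)\},\qquad\mathcal L_n\gtrsim\min\{\sigma,B(k),V(k)\}\quad(k\ge n).$$
If $B(n)\le V(n)$, the first bound is at least a constant times $r_n$. Otherwise, by continuity, $B(k)=V(k)$ for some $k>n$, and the second bound is.

(iii) We may assume $\eta<\frac12$. Put $y=\max(1,R_bn^{-s_b}/\sigma)^{d/\gamma}$ and $k_0=ny$. Then $\tau(k)\le2\sigma$ for all $k\ge k_0$.

If $B(k_0)>\sigma\sqrt{k_0}/n$, there is $k>k_0$ with $B(k)=\sigma\sqrt k/n$. Then (II) with $p=0$ gives $\mathcal L_n\gtrsim r_n$.

Otherwise $r_n\le3\sigma\{\min(n,y)/n\}^{1/2}$. Take $p=(1-2\eta)d/\gamma\le2$, and take $\lambda$ close enough to $\gamma$ that $p\lambda<d$. Applying (I) with this $p$ or with $p=0$ gives
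$$\mathcal L_n\ge c_\eta\sigma\{\min(n,y^{1-2\eta})/n\}^{1/2}.$$
Since $\min(n,y^{1-2\eta})\ge n^{-2\eta}\min(n,y)$, part (iii) follows. ∎

**Proof of Corollary 2.** Here $B(k)=R_bk^{-s}$ decreases, and $\tau(k)\sqrt k/n=V_1(k)+V_2(k)$ with the increasing functions
$$V_1(k)=\sigma\sqrt k/n,\qquad V_2(k)=R_bn^{-1-(\beta_b-\gamma)/d}k^{1/2-\gamma/d}.$$
Evaluating at the smaller of the two minimizers shows that
$$\inf(B+V_1+V_2)\asymp\inf(B+V_1)+\inf(B+V_2).$$
The first infimum, over $k\ge n$, gives the first two summands. For the second, $B=V_2$ at
$$k=n^{2(d+\beta_b-\gamma)/(d+2\beta_\omega+2(\beta_b-\gamma))},$$
which is at least $n$ exactly when $\beta_\omega\le d/2$. If $\beta_\omega>d/2$, the infimum is of order $V_2(n)=R_bn^{-s_b-1/2}$. ∎

**Proof of Proposition 3.** In both constructions below $Y=b(X)$, so $\psi=0$.

First take $b=cR_bm^{-s_b}\sum_Q\varphi_Q$ and $\omega=\frac12+cm^{-s_\omega}\sum_Q\varphi_Q$, with sums over the $m$ cubes of the grid. Since $\hat b,\hat\omega\in V_m$, the bias is $\langle(I-\Pi)b,(I-\Pi)\omega\rangle$. This is $\gtrsim R_bm^{-s}$, because $\varphi$ is not a polynomial.

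Next let $A$ be a fair coin independent of $X$. Let $b$ be a sum of bumps of height $cR_bn^{-s_b}$, with independent random signs, on a grid of $\lceil(2n)^{1/d}\rceil^d$ cubes. At least half of these cubes contain no training point. So $f=b-\hat b$ satisfies $E\|f\|_2^2\gtrsim R_b^2n^{-2s_b}$ on average over the signs.

We can write $\hat\psi_{2,m}=\sum_j\hat\Delta_jw_j$, where
$$w_j=\frac1n\Big\{f(X_j)-\frac1{n-1}\sum_{i\ne j}f(X_i)K(X_i,X_j)\Big\}.$$
Given $b$, the training sample and all covariates, its variance is $\frac14\sum_jw_j^2$. Given $b$ and the training sample,
$$Ew_j^2\ge E\,\mathrm{var}(w_j|X_j)=\frac{\int f(x)^2K(x,x)\,dx-\|\Pi f\|_2^2}{n^2(n-1)}\ge\frac{(m-1)\|f\|_2^2}{n^3},$$
because $K(x,x)\ge m$.

The worst case root mean squared error is therefore at least a constant times
$$R_b\max\big(m^{-s},\ n^{-s_b-1}\sqrt{m-1}\big).$$
The minimum of this over $m\ge1$ is $\gtrsim R_bn^{-2s(1+s_b)/(1+2s)}=R_bn^{-\kappa_2}$. ∎
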